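# Substitutes and Complements among Many Energy Sources: The Role of Net Demand and Levelized Cost

Claude

*Autonomous unpublished manuscript*

---

A subsidy for one energy source can encourage or displace investment in another. Kök, Shang, and Yücel (2020) sign these effects for marginal subsidies and three sources: inflexible, renewable, and flexible. Their complementarity result assumes log-concave demand that is negatively dependent on renewable supply. We extend their theorem to any number of renewable and flexible sources and to subsidies of any size, provided that the optimal portfolio is unique and includes inflexible capacity before and after the subsidy. With several renewables, we assume that demand and supply split into independent components with log-concave net demands. Suppose that each renewable's expected availability is monotone in its net demand, in either direction. Then a renewable complements every flexible source while its levelized cost is below that of the inflexible source, and substitutes for every flexible source while it is above. Two renewables are complements if they stay on the same side of this threshold, and substitutes if they stay on opposite sides. For one renewable and a density that is positive on a connected open set, monotonicity is also necessary for this rule to hold at all costs and demand levels. The rule covers positive correlation, which is the case of solar energy.

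---

## 1 Introduction

Subsidies for wind, solar, gas, and nuclear power all act on the same capacity portfolio, so each one changes investment in the other sources. Kök et al. (2020, Proposition 3) study these effects for a utility firm with one inflexible, one renewable, and one flexible source. They prove that the inflexible and renewable sources are substitutes. If the joint density of demand and availability is log-concave in demand and has a decreasing likelihood ratio, they also prove that the flexible source substitutes for the inflexible source and complements the renewable one.

Their likelihood ratio condition excludes a renewable that is positively correlated with demand. For solar energy, they observe numerically that complementarity holds when the flexible subsidy is large. We ask three questions. What determines the interaction under positive correlation? How do several renewables interact with each other and with a fleet of flexible sources? Which distributional conditions are necessary?

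We answer these questions in terms of *net demand*, which is demand less available renewable output. Throughout, the optimal portfolios that we compare are unique and include inflexible capacity. When there are several renewables, we assume that the system splits into independent components with log-concave net demands.

Our main result, Proposition 2, distinguishes two types of renewables. A renewable whose expected availability falls with net demand complements every flexible source. One whose expected availability rises with net demand substitutes for every flexible source. Renewables of opposite types are substitutes, whereas those of the same type are complements, although they serve the same demand. The result holds for finite subsidies and contains the theorem of Kök et al. (2020) as its three-source case.

The type of a solar source can change as its capacity grows. Proposition 3 shows that, if expected availability is monotone in net demand at each capacity, the type at the optimum is found by comparing levelized costs. The correlation with demand and the costs of the flexible sources do not enter this comparison. Consequently, a large flexible subsidy need not produce complementarity (Example 1). Proposition 4 gives conditions under which it does. For densities that are positive on a connected open set, Proposition 5 gives necessary and sufficient conditions for the interactions of renewables with each other and with flexible sources.

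Section 2 discusses earlier work, and Sections 3 and 4 formulate and solve the investment problem. Section 5 contains the main results. Section 6 examines the assumptions, and Section 7 concludes.

## 2 Literature Review

Choosing conventional capacity from screening curves and a load duration curve is classical (see Crew et al. 1995). Lamont (2008) derives the marginal value of an intermittent source. Green and Léautier (2015) derive how the generation mix changes as renewable capacity grows. Section 4 is a version of this theory, and the idea that availability at the margin governs the displacement of conventional capacity comes from this line of work. Our contribution is to sign the interactions when all capacities are chosen jointly.

The closest paper is Kök et al. (2020), which proves a pattern that Chao (2011) observed in simulations. Peng et al. (2024) study renewable, flexible, and storage capacities and relate the interactions of storage to its operating policy. Holland et al. (2022) show that long-run responses in a system with many technologies can contradict short-run intuition. We do not model storage. We identify distributional conditions that fix the signs for arbitrarily many generating sources.

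Our probabilistic tools also have precedents. Lemma 1 is a form of the monotonicity theorem of Efron (1965); see Saumard and Wellner (2018) for dependent variables. Lemma 2(b) is related to the negative association of independent log-concave variables given their sum (Joag-Dev and Proschan 1983) and to the submodularity of risk measures studied by Ghamami and Glasserman (2019). The link between log-concavity and the spread of quantiles, which underlies Lemma 3 and Proposition 5(iii), goes back to Lewis and Thompson (1981). We compare optimal solutions by the lattice argument of Topkis (1978).

## 3 Model

We use the two-stage model of Kök et al. (2020) with $m\ge1$ renewable and $n\ge0$ flexible sources. Let $\Xi$ be the demand and $\Theta=(\Theta_1,\dots,\Theta_m)\in[0,1]^m$ the renewable availabilities in a period drawn uniformly from the $N$ operating periods. This pooled distribution accommodates nonstationarity and serial correlation. For $m=1$, its density is their $g/N$. We assume that $E\Xi^2<\infty$ and that no $\Theta_i$ is constant, and we write $\mu_i=E\Theta_i$.

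The firm first chooses inflexible capacity $x\ge0$, flexible capacities $z\in\mathbb R^n_+$, and renewable capacities $k\in K=K_1\times\dots\times K_m$. Each $K_i\subseteq[0,\infty)$ is a closed interval, which can represent existing capacity and site limits. We assume that net demand
$$D_k=\Xi-k\cdot\Theta$$
has no atoms for $k\in K$. The firm then observes $D_k$ and dispatches the flexible sources. The inflexible source always runs at capacity.

All costs are positive and stated per period. The inflexible source costs $a$ per unit, including generation. Renewable $i$ has investment cost $\alpha_i$ and no generation cost. Flexible source $j$ has investment cost $\gamma_j$ and generation cost $c_j$, and shortage costs $r$. The firm minimizes the convex function
$$\Pi(x,k,z)=ax+\alpha\cdot k+\gamma\cdot z+E\Big[\min_{0\le q\le z}\Big\{c\cdot q+r\Big(D_k-x-\sum_jq_j\Big)^+\Big\}\Big].\tag{1}$$
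The $c_j$ are distinct and smaller than $r$. The inflexible source is the cheapest conventional way to serve a constant load: $a<r$ and $a<\gamma_j+c_j$ for all $j$.

We call a cost vector *admissible* if (1) has a unique minimizer and $x>0$ there. This includes the setting of Kök et al. (2020), who differentiate an interior optimum with a nonsingular Hessian. Some restriction on $x$ is needed, because the renewable and flexible sources are substitutes when no inflexible capacity is built (Kök et al. 2020, Section 7.5).

We call the distribution *regular* if $(\Xi,\Theta)$ has a density that is positive on a connected open set and zero almost everywhere outside it. Regularity is assumed only where stated. A random variable is *log-concave* if it has a log-concave density or is constant. Monotonicity is weak unless we say otherwise, and proofs appear in the Appendix.

## 4 Optimal Capacity Investments

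We first eliminate the conventional capacities. For $p\in(0,1)$, define
$$Q_k(p)=\inf\{t:P(D_k>t)\le p\},\quad T(p,k)=\int_0^pQ_k(u)\,du,\quad M_i(p,k)=E\big[\Theta_i\mathbf 1\{D_k>Q_k(p)\}\big].$$
Thus $Q_k$ is the duration curve of net demand. We set $M_i(0,k)=0$ and $M_i(1,k)=\mu_i$. The least cost of a unit of load that is present a fraction $p$ of the time is the screening curve
$$\varphi(p)=\min\{rp,\ \gamma_1+c_1p,\dots,\ \gamma_n+c_np,\ a\},\qquad 0\le p\le1.\tag{2}$$
It is concave, with $\varphi(0)=0$ and $\varphi(1)=a$. Let $[p_I,1]$ be the interval on which $\varphi=a$. Let $J_j=[p_j^-,p_j^+]$ be the possibly empty interval on which $\varphi(p)=\gamma_j+c_jp$. Denote the kinks of $\varphi$ by $p_b$ and the drop in slope at $p_b$ by $w_b>0$, so that $\sum_bw_bp_b=a$. Finally, let
$$W(k)=\alpha\cdot k+\sum_bw_bT(p_b,k).$$

**Proposition 1.** *(i) For fixed $k$, the minimum of $\Pi$ over $x\in\mathbb R$ and $z\ge0$ is $W(k)$. It is attained at*
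$$x=Q_k(p_I),\qquad z_j=Q_k(p_j^-)-Q_k(p_j^+),\tag{3}$$
*where $z_j=0$ if $J_j$ is empty.*

*(ii) $W$ is convex and continuously differentiable on $K$, with $\partial W/\partial k_i=\alpha_i-v_i(k)$, where*
$$v_i(k)=\sum_bw_bM_i(p_b,k)=\int_0^1\varphi'(p)\,\partial_pM_i(p,k)\,dp.\tag{4}$$

*(iii) For admissible costs, the optimal portfolio consists of the unique minimizer $k^*$ of $W$ on $K$ and the capacities (3).*

*(iv) If the distribution is regular, then each $T(p,\cdot)$ is strictly convex, and the costs are admissible whenever $W$ has a minimizer $k$ with $Q_k(p_I)>0$.*

By (3), inflexible capacity is a quantile of net demand, and each flexible capacity is a distance between two quantiles. The function $v_i$ is the marginal value of renewable $i$.

## 5 Interaction Between Energy Sources

A *subsidy* lowers $a$, or one $\alpha_i$, or one or both of the costs $\gamma_j,c_j$ of a flexible source. It can be of any size, as long as the costs before and after it are admissible. Two sources are *complements* if every subsidy for either one increases the optimal capacity of the other. They are *substitutes* if every such subsidy decreases it.

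The following assumption imposes nothing when $m=1$.

**Assumption 1.** *(i) $\Xi=\Xi_1+\dots+\Xi_m$, where the pairs $(\Xi_i,\Theta_i)$ are independent and $E\Xi_i^2<\infty$. (ii) If $m\ge2$, then $X_i(\kappa)=\Xi_i-\kappa\Theta_i$ is log-concave for each $i$ and $\kappa\in K_i$.*

Here $\Xi_i$ is the part of demand that moves with renewable $i$, and it can be zero. Independence refers to the pooled distribution. Part (ii) holds if each pair has a log-concave joint density, but $\Theta_i$ need not itself be log-concave.

We say that renewable $i$ has *type* $s_i\in\{+1,-1\}$ if
$$s_i\,E[\Theta_i\mid X_i(\kappa)]\ \text{ is a decreasing function of }X_i(\kappa)\text{ for every }\kappa\in K_i.$$
If $K_i$ is a single point, we allow either type without any condition. Two lemmas carry this property from a component to the whole system.

**Lemma 1.** *Let $Y$ be bounded, and let $E[Y\mid X]$ be a decreasing function of $X$. If $Z$ is log-concave and independent of $(X,Y)$, then $E[Y\mid X+Z]$ is a decreasing function of $X+Z$.*

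**Lemma 2.** *Suppose that Assumption 1 holds and each renewable $i$ has a type $s_i$. For each $i$ such that $K_i$ is not a single point, the following hold on $K$:*

*(a) $s_iM_i(p,k)$ is convex in $p$;*

*(b) $s_iM_i(p,k)$ is increasing in $s_lk_l$ for every $l\ne i$.*

We can now state the main result.

**Proposition 2.** *Suppose that Assumption 1 holds and each renewable has a type.*

*(i) Renewables of the same type are complements. Renewables of opposite types are substitutes.*

*(ii) Every flexible source is a complement of every renewable of type $+1$ and a substitute for every renewable of type $-1$.*

*(iii) If all renewables have the same type, the inflexible source is a substitute for each of them. For $m=1$, this holds even if the renewable has no type.*

*(iv) If all renewables have type $+1$, the inflexible source is a substitute for every flexible source.*

Additional capacity of type $+1$ moves the quantiles of net demand apart, and additional capacity of type $-1$ brings them together. A flexible subsidy makes dispersion cheaper, which explains (ii). For (i), dispersion from one source makes the availability of another less closely tied to the peaks of net demand. This raises the value of a source that tends to be scarce at the peaks, and lowers the value of one that tends to be plentiful there.

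### Wind Energy

Kök et al. (2020) assume that the joint density $g(\xi,\theta)$ is log-concave in $\xi$ and satisfies
$$g(\xi,\theta')\,g(\xi',\theta)\ \ge\ g(\xi',\theta')\,g(\xi,\theta)\qquad\text{for }\xi<\xi',\ \theta<\theta'.\tag{5}$$

**Corollary 1.** *Suppose that Assumption 1 holds and that, for each $i$, there is $b_i\le\min K_i$ such that $(\Xi_i-b_i\Theta_i,\Theta_i)$ has a density that is log-concave in its first argument and satisfies (5). Then every renewable has type $+1$. Hence each renewable complements all other renewables and all flexible sources, and the inflexible source is a substitute for every other source.*

Take $m=n=1$ and $b_1=0$. Together with Proposition 2(iii), this gives Proposition 3 of Kök et al. (2020), now for finite subsidies. Even in this case, the hypothesis of Proposition 2 is strictly weaker than theirs. For example, let $(\Xi,\Theta)$ be uniform on a disk. Then (5) fails, but $E[\Theta\mid\Xi-\kappa\Theta]$ is affine with slope $-\kappa/(1+\kappa^2)$, so the source has type $+1$.

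### Solar Energy

With $b_i>0$, Corollary 1 covers a positively correlated source whose existing capacity is at least $b_i$. In general, such a source can flatten net demand at low capacities and spread it at high capacities, so it may have no type on $K_i$. The next result determines which regime the firm selects. Note that $\alpha_i/\mu_i$ and $a$ are the levelized costs of renewable $i$ and of the inflexible source.

**Proposition 3.** *Suppose that Assumption 1 holds and that, for all $i$ and $\kappa\in K_i$, $E[\Theta_i\mid X_i(\kappa)]$ is a monotone function of $X_i(\kappa)$. The direction may depend on $\kappa$. Consider a subsidy and signs $s_i\in\{+1,-1\}$ such that, both before and after the subsidy,*
$$s_i\,(a-\alpha_i/\mu_i)\ge0\qquad\text{for all }i.\tag{6}$$
*Then the subsidy changes the portfolio as stated in Proposition 2 for the types $s_i$.*

By Lemma 1, the monotonicity hypothesis holds whenever $\Xi_i=\beta_i\Theta_i+\varepsilon_i$ with $\varepsilon_i$ log-concave and independent of $\Theta_i$. The slope $\beta_i$ can have either sign. For $m=1$, the distribution of $\Theta_1$ is unrestricted and can have an atom at zero for the night hours.

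A flexible subsidy does not affect (6). Under Proposition 3, therefore, no such subsidy can reverse the interaction between a renewable and a flexible source.

**Example 1.** Let $m=n=1$, $K=[0,\infty)$, and $\Xi=\varepsilon+3\Theta$, where $\varepsilon$ and $\Theta$ are independent and uniform on $[0,1]$. Take $a=1/4$, $\alpha=5/24$, $c=1$, $r=2$, and $0<\gamma<1/8$. All three sources are built, and
$$k^*=3-2\big[(4\gamma)^{3/2}+(1-4\gamma)^{3/2}\big]^2.$$
As $\gamma$ falls from $1/8$ to $0$, renewable capacity strictly falls from $2$ to $1$, and inflexible capacity goes from $3/2$ to $2$. Thus the numerical observation of Kök et al. (2020) on large subsidies does not extend to all positively correlated sources. The example also shows that Proposition 2(iv) fails for type $-1$.

Their observation can nevertheless be proved under a condition on the most extreme net demand, with no monotonicity or log-concavity.

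**Proposition 4.** *Let $m=n=1$, $K=[0,\infty)$, and $a<c$, and let the distribution be regular with compact support $S$. Suppose that:*

*(a) $\alpha k+cT(a/c,k)$, the limit of $W$ as $\gamma\downarrow0$, is minimized at $k_0>0$, and $Q_{k_0}(a/c)>0$;*

*(b) $\xi-k_0\theta$ has a unique maximizer $(\xi^\dagger,\theta^\dagger)$ on $S$;*

*(c) $\partial_pM$ exists and is continuous near $(a/c,k_0)$, where it equals $\theta_0$.*

*Then there is $\bar\gamma>0$ such that, within $(0,\bar\gamma)$, lowering $\gamma$ strictly increases $k^*$ if $\theta^\dagger<\theta_0$ and strictly decreases $k^*$ if $\theta^\dagger>\theta_0$.*

*If $S=[0,\bar\xi]\times[0,1]$ and the density is continuous and positive on $S$, then (a) implies (b) and (c), with $\theta^\dagger=0<\theta_0$.*

In the last case, the highest demand can occur in the dark. Sufficiently cheap flexible capacity then complements solar energy, whatever the correlation.

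## 6 Discussion of Modeling Assumptions

### 6.1 Necessary Conditions

We say that a statement holds *universally* if it holds for every $n$, all admissible costs, every box contained in $K$, and every constant added to demand.

**Proposition 5.** *Let the distribution be regular, and let no $K_i$ be a single point. Assumption 1 is not imposed.*

*(i) For given signs $s_i$, the conclusions of Proposition 2(i) and (ii) hold universally if and only if properties (a) and (b) of Lemma 2 hold. In particular, for $m=1$, the renewable universally complements the flexible sources if and only if it has type $+1$.*

*(ii) For $m=1$, the conclusion of Proposition 2(ii) with the sign given by (6) holds universally if and only if $E[\Theta\mid D_k]$ is a monotone function of $D_k$ for every $k\in K$.*

*(iii) Let $m=1$ and $K=[0,\infty)$. Let $\Theta$ be uniform on $[0,1]$ and independent of $\Xi$, whose density $f$ is positive and continuously differentiable on an open interval and zero elsewhere. Then the renewable has type $+1$ if and only if $f$ is log-concave.*

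In (iii), $\Xi$ can be the net demand of another renewable whose capacity is fixed. Hence Assumption 1(ii) cannot be dropped from Proposition 2. The common type in Proposition 2(iii) cannot be dropped either.

**Example 2.** Let $m=2$, $n=0$, and $\Xi=\varepsilon+3\Theta_2$, where $\varepsilon,\Theta_1,\Theta_2$ are independent and uniform on $[0,1]$. On $K=[0,\infty)\times[0,3]$, Assumption 1 holds with $\Xi_1=0$, and the types are $+1$ and $-1$. Take $a=1$, $r=96$, $\alpha_2=7/8$, and $\alpha_1=\lambda/4$ with $1/4<\lambda<1$. Then $x^*=1+1/(8\lambda)$, so a subsidy for renewable 1 strictly increases inflexible capacity. This is impossible with a single renewable.

### 6.2 Correlated Renewables

Some restriction on dependence is natural, since two sites with identical output compete with each other. The results do extend to a class of correlated renewables.

**Corollary 2.** *Let $\Xi=\beta\cdot\Theta+\varepsilon$, where $\varepsilon$ has a log-concave density and is independent of $\Theta$. Suppose that the coordinates of $A\Theta$ are independent and log-concave for some invertible matrix $A$ with nonnegative entries. Consider a subsidy before and after which $k^*$ is interior to $K$ and $\alpha_i/\mu_i\le a$ for all $i$. Then the subsidy changes the portfolio as stated in Proposition 2 with all types equal to $+1$.*

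An example is negatively correlated wind and solar output $\Theta_2=Z-\rho\Theta_1$, where $\rho>0$ and $Z,\Theta_1$ are independent with log-concave densities.

### 6.3 Effects of a Carbon Tax

A tax $t>0$ raises $a$ by $te_I$ and each $c_j$ by $te_j$, where $e_I,e_j\ge0$ are emission intensities. Kök et al. (2020, Section 7.3) study its effect numerically.

**Corollary 3.** *Suppose that the hypotheses of Proposition 2 hold and that the costs are admissible with and without the tax. (i) If $e_I=0$, the tax decreases every renewable capacity of type $+1$ and increases every one of type $-1$. (ii) If $n=1$, all renewables have the same type, and $e_I\ge p_Ie_1$ at the pre-tax $p_I$, the tax increases every renewable capacity.*

Because $p_I<1$, part (ii) can apply even when the inflexible source is cleaner than the flexible one.

## 7 Conclusion

We have signed the interactions between renewable and flexible sources for any number of sources and for finite subsidies. The results require unique optimal portfolios with inflexible capacity, and expected availability that is monotone in net demand. With several renewables, they also use Assumption 1 or its variant in Corollary 2. Under these conditions, cheaper flexible generation favors the renewables whose levelized cost is below that of the inflexible source and discourages the others. We have not tested the conditions on data. Storage and ramping limits, which link the periods, lie outside our analysis.

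## Appendix: Proofs

We use four standard facts. For an integrable $X$, let $Q_X(p)=\inf\{t:P(X>t)\le p\}$, which is decreasing and right-continuous, and let $T_X(p)=\int_0^pQ_X$.

- **(F1)** $T_X(p)=\min_t\{pt+E(X-t)^+\}$ (Rockafellar and Uryasev 2002). Hence $T_X(p)$ is convex in $X$, and $E[X\mathbf 1_B]\le T_X(p)$ whenever $P(B)=p$. If $X$ has no atoms, equality holds exactly when $B=\{X>Q_X(p)\}$ almost surely.
- **(F2)** If $X$ has no atoms, its survival function evaluated at $X$ is a uniform variable $U$, and $X=Q_X(U)$ almost surely. If $E[Y\mid X]=h(X)$ with $Y$ bounded, then $E[Y\mathbf 1\{X>Q_X(p)\}]=\int_0^ph(Q_X(u))\,du$. This is convex in $p$ if and only if $h$ can be chosen decreasing.
- **(F3)** If $|X-X'|\le\delta$, then $|Q_X-Q_{X'}|\le\delta$.
- **(F4)** A sum of independent log-concave variables is log-concave (Ibragimov 1956).

We begin with a lemma on the spread of quantiles.

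**Lemma 3.** *Let $X(\kappa)=X_0-\kappa Y$, with $X_0$ integrable and $Y$ bounded and not constant, and let $s\in\{+1,-1\}$. Suppose that, for each $\kappa$ in an interval, $X(\kappa)$ is constant or has no atoms, and $sE[Y\mid X(\kappa)]$ is a decreasing function of $X(\kappa)$. Then $Q_{X(\kappa')}-Q_{X(\kappa)}$ is decreasing on $(0,1)$ whenever $\kappa,\kappa'$ lie in the interval and $s\kappa\le s\kappa'$.*

**Proof of Lemma 3.** The variable $X(u)$ is constant for at most one $u$. For the other values, let $M(p,u)=E[Y\mathbf 1\{X(u)>Q_{X(u)}(p)\}]$. By (F1), $-M(p,u)$ is a subgradient of the convex Lipschitz function $u\mapsto T_{X(u)}(p)$. Therefore
$$T_{X(\kappa')}(p)-T_{X(\kappa)}(p)=-\int_{\min(\kappa,\kappa')}^{\max(\kappa,\kappa')}sM(p,u)\,du.$$
The right side is concave in $p$ by (F2). Taking right derivatives in $p$ proves the claim. □

**Proof of Proposition 1.** (i) Write $D_k=Q_k(U)$ as in (F2), and let $\pi=\varphi'(U)\in[0,r]$. Then $E\pi=a$ and $E[\pi D_k]=\sum_bw_bT(p_b,k)$. By concavity of $\varphi$,
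$$E(\pi-c_j)^+=\max_p\{\varphi(p)-c_jp\}\le\gamma_j,$$
with equality if $J_j$ is nonempty. For any dispatch $0\le q\le z$, put $y=D_k-x-\sum_jq_j$. Then
$$c\cdot q+ry^+\ \ge\ c\cdot q+\pi y\ \ge\ \pi(D_k-x)-\sum_j(\pi-c_j)^+z_j.\tag{A.1}$$
Taking expectations gives $\Pi\ge W(k)$.

Now use the capacities (3) and dispatch in order of generation cost. If $\pi=0$, then $D_k\le x$. If $\pi=r$, then $D_k\ge x+\sum_jz_j$. If $\pi=c_j$, then $D_k$ lies between $Q_k(p_j^+)=x+\sum_{c_l<c_j}z_l$ and $Q_k(p_j^+)+z_j$. In each case (A.1) holds with equality. Since $z_j=0$ when $J_j$ is empty, $\Pi=W(k)$.

(ii) By (F1), $T(p,\cdot)$ is convex with subgradient $-(M_i(p,k))_i$. By (F3), the indicator of $\{D_{k'}>Q_{k'}(p)\}$ converges to that of $\{D_k>Q_k(p)\}$ as $k'\to k$, outside the null event $\{D_k=Q_k(p)\}$. So the subgradient is continuous in $k$ and is the gradient. The second formula in (4) follows from $\varphi'(p)=\sum_bw_b\mathbf 1\{p<p_b\}$.

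(iii) Since $\Pi$ is convex, a unique minimizer with $x>0$ remains the unique minimizer when $x$ ranges over $\mathbb R$. Now apply (i).

(iv) Suppose that $T(p,\cdot)$ is affine between $k\ne k'$. By (F1), the maximizing event at the midpoint is also maximizing at both ends. Hence $\{D_k>Q_k(p)\}=\{D_{k'}>Q_{k'}(p)\}$ almost surely. These events are half-spaces with nonparallel boundaries. Since $0<p<1$, the first boundary meets the connected open set on which the density is positive, and it does so at a point off the second boundary. Near that point the events differ on a set of positive probability, a contradiction. So the minimizer of $W$ is unique.

It remains to show that $(x,z)$ is determined by $k$. Let $\tau\in(0,r)$ differ from all $c_j$, and let $y_\tau=x+\sum_{c_j<\tau}z_j$. Almost sure equality in (A.1) forces $D_k\ge y_\tau$ on $\{\pi>\tau\}$ and $D_k\le y_\tau$ on $\{\pi<\tau\}$. Both events have positive probability, and the support of $D_k$ is an interval. This determines each $y_\tau$, and hence $x$ and $z$. □

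**Proof of Lemma 1.** The claim is immediate if $Z$ is constant. Otherwise let $f$ be the density of $Z$, and write $E[Y\mid X]=h(X)$. Then $E[Y\mid X+Z=t]=E[h(X)f(t-X)]/Ef(t-X)$ wherever the denominator is positive. Take two such points $t<t'$ and an independent copy $X'$ of $X$. The value at $t$ minus the value at $t'$ has the sign of
$$E\Big[\big(h(X)-h(X')\big)\big(f(t-X)f(t'-X')-f(t-X')f(t'-X)\big)\Big].$$
If $X<X'$, the points $t-X$ and $t'-X'$ lie between $t-X'$ and $t'-X$ and have the same sum. By log-concavity the second factor is nonnegative, and so is the first. The case $X>X'$ is symmetric. □

**Proof of Lemma 2.** (a) By (F4), $D_k-X_i(k_i)$ is log-concave, and it is independent of $(\Xi_i,\Theta_i)$. Apply Lemma 1 with $Y=s_i\Theta_i$, and then (F2). This argument uses the type condition only for source $i$ at capacity $k_i$.

(b) Let $k$ and $k'$ differ only in coordinate $l$, with $s_lk_l<s_lk_l'$, and let $H=D_k-X_l(k_l)$. As in (a), $s_iE[\Theta_i\mid H]=h(H)$ for a decreasing $h$.

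Let $R=Q_{X_l(k_l)}$ and $R'=Q_{X_l(k'_l)}$, and let $V$ be uniform on $(0,1)$ and independent of $H$. Put $t=Q_k(p)$, $t'=Q_{k'}(p)$, and
$$B=\{H+R(V)>t\},\qquad B'=\{H+R'(V)>t'\}.$$
The pair $(H,\Theta_i)$ is independent of $(\Xi_l,\Theta_l)$. Hence $P(B)=P(B')=p$, and
$$s_iM_i(p,k)=E[h(H)\mathbf 1_B],\qquad s_iM_i(p,k')=E[h(H)\mathbf 1_{B'}].$$

By Lemma 3, $\delta=(R'-t')-(R-t)$ is decreasing. Also, $\delta(V)>0$ on $B'\setminus B$ and $\delta(V)<0$ on $B\setminus B'$. For outcomes $\omega'\in B'\setminus B$ and $\omega\in B\setminus B'$, we therefore have $V(\omega')<V(\omega)$, and
$$H(\omega')\le t-R(V(\omega'))\le t-R(V(\omega))<H(\omega).$$
So every value of $h(H)$ on $B'\setminus B$ is at least every value on $B\setminus B'$. These two events have equal probability, which gives $s_iM_i(p,k')\ge s_iM_i(p,k)$. □

**Proof of Proposition 2.** We ignore coordinates that are fixed, and use only Proposition 1 and properties (a) and (b) of Lemma 2. Write $k\preceq k'$ if $s_ik_i\le s_ik_i'$ for all $i$, and let $\vee,\wedge$ be the corresponding lattice operations. A tilde marks quantities after the subsidy, and $k,\tilde k$ are the optimal renewable capacities.

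*Step 1: dispersion.* By (a) and (F2), Lemma 3 applies to $D_k$ one coordinate at a time. Thus, for $p\le p'$,
$$Q_k(p)-Q_k(p')\ \text{ is increasing in }k\text{ with respect to }\preceq.\tag{A.2}$$

*Step 2: comparison.* We claim that
$$s_i(\tilde v_i-\tilde\alpha_i)\ge s_i(v_i-\alpha_i)\text{ on }K\text{ for all }i\quad\Longrightarrow\quad k\preceq\tilde k.\tag{A.3}$$
By (b) and (4), $s_i\,\partial W/\partial k_i$ is decreasing in $s_lk_l$ for $l\ne i$, so $W$ is submodular with respect to $\preceq$. The hypothesis of (A.3) says that $\tilde W-W$ is decreasing. Therefore
$$\tilde W(k\vee\tilde k)-\tilde W(\tilde k)\le W(k\vee\tilde k)-W(\tilde k)\le W(k)-W(k\wedge\tilde k)\le0.$$
Uniqueness gives $k\vee\tilde k=\tilde k$. By symmetry, the reverse inequalities in (A.3) give $\tilde k\preceq k$.

*Step 3: a flexible subsidy.* Here $\tilde\varphi\le\varphi$, with equality at $0$ and $1$. At any point of $K$, the function $\eta=s_i\partial_pM_i$ is bounded and, by (a), increasing in $p$. Integration by parts in (4) gives
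$$s_i(\tilde v_i-v_i)=\int_0^1(\tilde\varphi-\varphi)'\eta\,dp=\int_{(0,1)}(\varphi-\tilde\varphi)\,d\eta\ge0.$$
Hence $k\preceq\tilde k$, which is one direction of (ii). If all types are $+1$, then $D_{\tilde k}\le D_k$. Since also $\tilde p_I\ge p_I$, (3) gives $\tilde x\le x$, which is one direction of (iv).

*Step 4: a subsidy for renewable $i$.* The function $\varphi$ is unchanged. By (A.3), $k\preceq\tilde k$ if $s_i=+1$, and $\tilde k\preceq k$ if $s_i=-1$. This proves (i). By (3) and (A.2), every $z_j$ increases in the first case and decreases in the second, which completes (ii). If all types agree, then $\tilde k\ge k$ coordinatewise, so $\tilde x\le x$. This is one direction of (iii).

*Step 5: an inflexible subsidy.* Now $\tilde\varphi=\min(\varphi,\tilde a)$, so $\tilde\varphi'\le\varphi'$ almost everywhere. Since $\partial_pM_i\ge0$, we have $\tilde v_i\le v_i$ for all $i$. If all types agree, Step 2 gives $\tilde k\le k$ coordinatewise, which completes (iii). If all types are $+1$, then $\tilde k\preceq k$. Together with $\tilde J_j\subseteq J_j$, (3), and (A.2), this gives $\tilde z_j\le z_j$ and completes (iv).

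For $m=1$, submodularity is automatic, and the proof of (iii) does not use (a). □

**Proof of Corollary 1.** This argument is that of Kök et al. (2020, inequality (E.6)). After replacing $\Xi_i$ by $\Xi_i-b_i\Theta_i$ and $\kappa$ by $\kappa-b_i$, we may take $b_i=0$ and $\kappa\ge0$. The pair $(X_i(\kappa),\Theta_i)$ has density $\psi(t,\theta)=g(t+\kappa\theta,\theta)$. For $t<t'$ and $\theta<\theta'$, we claim that
$$\Delta=\psi(t,\theta')\psi(t',\theta)-\psi(t',\theta')\psi(t,\theta)\ge0.$$
We may assume that the second product is positive. Put $\xi=t+\kappa\theta$, $d=t'-t$, and $e=\kappa(\theta'-\theta)$. By (5) and log-concavity, $g(\cdot,\theta)$ and $g(\cdot,\theta')$ are positive on $[\xi,\xi+e+d]$. Log-concavity and then (5) give
$$\frac{g(\xi+d,\theta)}{g(\xi,\theta)}\ge\frac{g(\xi+e+d,\theta)}{g(\xi+e,\theta)}\ge\frac{g(\xi+e+d,\theta')}{g(\xi+e,\theta')},$$
which proves the claim. The conditional mean of $\Theta_i$ at $t$ minus that at $t'$ has the sign of $\iint_{\theta<\theta'}(\theta'-\theta)\Delta\ge0$. So the type is $+1$, and Proposition 2 applies. □

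**Proof of Proposition 3.** Let $\beta_i=\operatorname{Cov}(\Xi_i,\Theta_i)/\operatorname{Var}\Theta_i$. Writing $X=X_i(\kappa)$ and $E[\Theta_i\mid X]=h_\kappa(X)$, we have
$$\operatorname{Cov}(h_\kappa(X),X)=(\beta_i-\kappa)\operatorname{Var}\Theta_i.$$
A monotone function of $X$ that is not almost surely constant has nonzero covariance with $X$, with the sign of its direction. So $h_\kappa$ can be chosen decreasing for $\kappa\ge\beta_i$ and increasing for $\kappa\le\beta_i$.

Let $b_i$ be the point of $K_i$ nearest to $\beta_i$, and let $K_i'=\{\kappa\in K_i:s_i(\kappa-b_i)\ge0\}$. Either $K_i'$ is a single point, or $s_i(\kappa-\beta_i)\ge0$ throughout $K_i'$. In both cases source $i$ has type $s_i$ on $K_i'$.

We show that (6) forces $k_i^*\in K_i'$. Suppose instead that $s_i(k_i^*-b_i)<0$, and move coordinate $i$ from $k_i^*$ to $b_i$. Along this segment $s_i(\kappa-\beta_i)\le0$, so the proof of Lemma 2(a) shows that $s_iM_i$ is concave in $p$. Hence $s_iM_i(p,k)\ge s_i\mu_ip$. By (4) and (6),
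$$s_iv_i(k)\ge s_i\mu_i\sum_bw_bp_b=s_ia\mu_i\ge s_i\alpha_i.$$
So the move does not increase $W$, which contradicts uniqueness.

Both optimal portfolios thus lie in $K_1'\times\dots\times K_m'$, and Proposition 2 applies on this box. □

**Proof of Proposition 4.** For small $\gamma$, the kinks of $\varphi$ are $p_I=(a-\gamma)/c$ and $\rho=\gamma/(r-c)$, with weights $c$ and $r-c$. As $\gamma\downarrow0$, the convex function $W$ converges pointwise to the strictly convex function in (a). So for small $\gamma$ it has a minimizer $k^*(\gamma)$, and $k^*(\gamma)\to k_0$. By (F3), $Q_{k^*}(p_I)\ge Q_{k_0}(a/c)-|k^*-k_0|>0$, so the costs are admissible.

On the event $\{D_k>Q_k(p)\}$, we have $D_{k_0}\ge Q_{k_0}(p)-2|k-k_0|$. As $(p,k)\to(0,k_0)$, this bound tends to $\max_S(\xi-k_0\theta)$. By (b) and compactness, $\Theta\to\theta^\dagger$ uniformly on the event. Hence the difference quotients of $M(\cdot,k)$ on $[0,p]$ tend to $\theta^\dagger$ uniformly. By (c), those near $a/c$ tend to $\theta_0$. For $0<\tilde\gamma<\gamma$ and $k=k^*(\gamma)$, it follows that
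$$\tilde v(k)-v(k)=c\big[M(\tilde p_I,k)-M(p_I,k)\big]-(r-c)\big[M(\rho,k)-M(\tilde\rho,k)\big]=(\gamma-\tilde\gamma)\big(\theta_0-\theta^\dagger+o(1)\big),$$
where $o(1)\to0$ as $\gamma\downarrow0$, uniformly in $\tilde\gamma$. Since $v(k)=\alpha$, the derivative $\tilde W'(k)$ has the sign of $\theta^\dagger-\theta_0$ when this is nonzero and $\gamma$ is small. Convexity gives the first claim.

On the rectangle, the maximizer in (b) is $(\bar\xi,0)$. With $g$ denoting the density, $\partial_pM(p,k)$ equals
$$\int_0^1\theta\,g(t+k\theta,\theta)\,d\theta\Big/\int_0^1g(t+k\theta,\theta)\,d\theta\quad\text{at }t=Q_k(p).$$
This ratio is positive and, by dominated convergence, continuous for $k>0$ and $-k<t<\bar\xi$. The quantile $Q_k(p)$ is jointly continuous and lies in that range. So (c) holds with $\theta_0>0$. □

**Proof of Proposition 5.** Adding a constant to demand shifts $Q_k$ and leaves $M_i$ unchanged. Sufficiency in the three parts therefore follows from the proof of Proposition 2, from Proposition 3, and from Lemma 1, respectively. For necessity we use compact boxes and add a constant large enough to make the costs admissible, by Proposition 1(iv). Since $M_i$ is continuous in $k$, it suffices to treat interior $k$.

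(i) *Property (a).* Fix $k$, freeze all coordinates but $i$, and let coordinate $i$ range over a small interval around $k_i$. The function $G(p)=M_i(p,k)-\mu_ip$ is Lipschitz and vanishes at $0$ and $1$. Take points of differentiability $p<p'$ in $(0,1)$ and any $c\in(0,1)$. Set
$$n=1,\quad r=1,\quad\gamma=(1-c)p,\quad a=cp'+(1-c)p,\quad\alpha_i=v_i(k).$$
The kinks are $p$ and $p'$, the point $k$ is optimal, and
$$\alpha_i-a\mu_i=cG(p')+(1-c)G(p).\tag{A.4}$$
Lowering $\gamma$ by $\delta$ changes $v_i(k)$ by $\delta(G'(p')-G'(p))+o(\delta)$. If $G'(p')\ne G'(p)$, a small subsidy thus moves $k_i$ strictly in the direction of this difference. The conclusion of Proposition 2(ii) forces $s_i(G'(p')-G'(p))\ge0$, so $s_iG$ is convex. For $m=1$, (F2) identifies (a) with the type condition.

*Property (b).* Suppose that interior points $k,k'$ differ only in coordinate $l$, with $s_lk_l<s_lk_l'$ and $s_iM_i(p,k')<s_iM_i(p,k)$. Freeze all coordinates but $i$ and $l$, and let these range over a rectangle with $k,k'$ in its interior. Take $n=0$, $r=1$, $a=p$, $\alpha_i=M_i(p,k)$, and $\alpha_l=M_l(p,k)$, so that $k$ is optimal.

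Obtain $k''$ from $k'$ by minimizing $W$ over coordinate $i$. Since $s_i\,\partial W(k')/\partial k_i>0$, we have $s_ik_i''<s_ik_i$. The point $k''$ is optimal when $\alpha_l$ is replaced by $\tilde\alpha_l=M_l(p,k'')$. Adding the two strict optimality inequalities gives $(\tilde\alpha_l-\alpha_l)(k_l''-k_l)<0$, so $s_l\tilde\alpha_l<s_l\alpha_l$. The conclusion of Proposition 2(i) then requires $s_ik_i''\ge s_ik_i$, a contradiction.

(ii) Use the function $G$ above. Let $G(p)<0$ at a point of differentiability $p$, and let $p'$ be another point of differentiability, on either side. Choose $c$ so that (A.4) puts almost all weight on $G(p)$. Then $\alpha<a\mu$, and the rule forces
$$(G'(p')-G'(p))(p'-p)\ge0.\tag{A.5}$$
Suppose that $\{G<0\}$ is nonempty, and take one of its component intervals. Since $G$ vanishes at both ends, the interval contains a point with $G'<0$ and a point with $G'>0$. By (A.5), $G'<0$ almost everywhere to the left of the first, and $G'>0$ almost everywhere to the right of the second. So the interval is $(0,1)$. Then (A.5) holds for all pairs, and $G$ is convex.

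Symmetrically, $G$ is concave if $\{G>0\}$ is nonempty. Otherwise $G=0$. In every case, (F2) gives monotonicity.

(iii) For $t$ in the open interval, as $\kappa\downarrow0$,
$$E[\Theta\mid D_\kappa=t]=\frac{\int_0^1\theta f(t+\kappa\theta)\,d\theta}{\int_0^1f(t+\kappa\theta)\,d\theta}=\frac12+\frac{\kappa}{12}\frac{f'(t)}{f(t)}+o(\kappa).$$
The ratio is continuous in $t$, so type $+1$ makes it decreasing for each $\kappa>0$. Hence $f'/f$ is decreasing. □

**Proof of Corollary 2.** Scale the rows of $A$ to sum to one, so that $Z=A\Theta\in[0,1]^m$. Substituting $k=A^\top u$ gives problem (1) with availabilities $Z$, capacities $u$, and costs $A\alpha\le aEZ$. Both optimal portfolios are interior in $k$, so by convexity they remain uniquely optimal when $u$ ranges over $\mathbb R^m$. In particular no $Z_l$ is constant, since $W$ would then be affine in $u_l$.

None of the proofs of Propositions 1–3 uses nonnegativity of the renewable capacities. Write $\Xi=\varepsilon+\beta'\cdot Z$, and assign $\varepsilon$ to the first component. By (F4) and Lemma 1, the hypotheses of Proposition 3 hold with all signs $+1$. A subsidy for one original renewable lowers several coordinates of $A\alpha$, a case that (A.3) and Step 4 also cover. Finally, $k=A^\top u$ is increasing in $u$, so the conclusions transfer to $k$. □

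**Proof of Corollary 3.** (i) Removing the tax lowers $\varphi$ and preserves its end values, so Step 3 in the proof of Proposition 2 applies.

(ii) Let tildes refer to the taxed costs, so that $\tilde\varphi\ge\varphi$. Where $\varphi=rp$, we also have $\tilde\varphi=rp$. On $J_1$, we have $\gamma_1+\tilde c_1p\le a+te_1p_I\le\tilde a$, so $\tilde\varphi$ has slope $\tilde c_1$ or $r$ there. On $(p_I,1)$, $\varphi'=0$. Thus $\tilde\varphi'\ge\varphi'$ almost everywhere, and $\tilde v_i\ge v_i$ for all $i$. Step 2 gives $\tilde k\ge k$. □

**Verification of the Examples.** Both distributions are regular. By Proposition 1, it suffices to check that $v=\alpha$ and $x>0$.

In Example 1, let $w=3-k\in(1,2)$. For $p\le1/4$, the event $\{D_k>Q_k(p)\}$ is the triangle $(1-\varepsilon)+w(1-\Theta)<\sqrt{2wp}$. Hence
$$Q_k(p)=1+w-\sqrt{2wp},\qquad M(p,k)=p-\tfrac13\sqrt{2/w}\,p^{3/2}.$$
The kinks are $\gamma$ and $1/4-\gamma$, each with weight one. So $v=5/24$ exactly when $w=2[(4\gamma)^{3/2}+(1-4\gamma)^{3/2}]^2$. This value lies in $(1,2)$ and strictly decreases in $\gamma$. By (3), $z^*>0$ and $x^*=1+w-\sqrt{2w(1/4-\gamma)}>0$.

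In Example 2, let $\sigma=1/(8\lambda)$, $k_1=\sigma/\lambda$, and $k_2=3-2\sigma$. The event $\{D_k>1+\sigma\}$ is the simplex
$$(1-\varepsilon)/\sigma+\Theta_1/\lambda+2(1-\Theta_2)<1.$$
Its volume is $\sigma\lambda/12=1/96=p_I$. The means of $\Theta_1$ and $\Theta_2$ on it are $\lambda/4$ and $7/8$. The only kink has weight $96$, so $v=\alpha$ and $x^*=1+\sigma$. □
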